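# A Short Proof of the Submodularity Criterion for Moves in an Isotropic Gradient MRF Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nasihatkon and Hartley characterized the state-preserving update policies that give submodular binary moves in an isotropic gradient MRF model with 3-cliques. This paper gives a shorter proof of their main theorem, for any metric or semi-metric on the labels. The proof examines a single quantity, the cost of switching one neighbour of the centre of a clique. Written as a fraction, this cost settles the diagonal pair of variables through its denominator and the other two pairs through its numerator. The criteria for the whole energy on a rectangular lattice, with *ordered* or *unordered* labels, are also rederived.

## I. INTRODUCTION

Move-based algorithms such as alpha-expansion and alpha-beta swap [2] lower a multi-label energy by solving a sequence of binary problems. A function $f$ of two binary variables is *submodular* if

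$$f(0,1)+f(1,0)\ge f(0,0)+f(1,1), \tag{1}$$

and a function of more variables is submodular if all its restrictions to two variables are. A submodular sum of terms in at most three binary variables can be minimized by a graph cut [3]. It is therefore useful to know which moves are submodular.

Nasihatkon and Hartley [1] answered this question for the potential

$$T(x,y,z)=\sqrt{d(x,y)^2+d(x,z)^2}, \tag{2}$$

a discrete gradient magnitude. Here $x$ is the label of a node, $y$ and $z$ are the labels of a horizontal and a vertical neighbour, and $d$ is a distance on the label set $\mathcal L$. They considered all moves in which the two labels offered to a node depend only on its current label and include that label. Their main theorem reduces submodularity to a sign condition on $d$.

Related potentials have been studied elsewhere. Kohli, Kumar and Torr [4] give a class of higher-order potentials for which expansion and swap moves are submodular. Jegelka and Bilmes [5] treat the binary case of (2) as a cut with submodular edge costs. For the characterization over general policies, I know of no proof other than the one in [1].

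This paper gives a simpler proof of that characterization. All the numbered statements below are due to [1], and each is proved here in full. Two ideas are borrowed from [1]: testing the sign condition at the two candidate labels of a node, and the passage from one clique to the lattice. Reading submodularity as a decrease of marginal costs is standard (see, for example, [5]). The contribution is the observation that one formula for one marginal cost proves the whole theorem.

## II. MOTIVATION

Applied directly to (2), condition (1) is an inequality between four square roots. The proof in [1] meets two such inequalities. For the diagonal pair of variables, it squares, cancels, squares again and factors. It then treats vanishing factors separately and reverses the steps for the converse. For a horizontal or vertical pair, it makes a separate comparison of distances.¹

This work can be avoided because every pair of nodes in a clique contains a neighbour of the centre. Each instance of (1) thus says that the cost of switching a neighbour does not rise when another node switches. That other node can act in only two ways:

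- The *other neighbour* cannot change the sign of the cost. It only shrinks the cost towards zero as its label moves away from that of the centre.
- The *centre* decides the sign of the cost.

The first effect yields the criterion. Once the criterion holds, the second effect reduces the remaining inequalities to the fact that a nonnegative number is at least a nonpositive one.

¹ As printed, that comparison has a small slip. Relations (14) and (15) of [1] do not by themselves imply its relation (13). For instance, take four distinct labels with $d(z^0,y^0)=d(z^0,y^1)=2$ and all other distances equal to $1$, and let $t=y^0$. Then (14) and (15) hold, while (13) reads $1+\sqrt5\ge2+\sqrt2$. Exchanging the roles of $y$ and $z$ in their derivation repairs the step, so the theorem is unaffected.

## III. THE GENERAL MOVE ALGORITHM

Throughout, the only assumption on $d$ is

$$d(x,y)\ge 0,\quad\text{with equality if and only if } x=y. \tag{3}$$

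Every metric and every semi-metric satisfies (3).

An *update policy* is a pair of maps $l^0,l^1:\mathcal L\to\mathcal L$. Write $x^u$ for $l^u(x)$. In one iteration, each node $i$ receives a binary variable $u_i$ and changes its label from $x_i$ to $x_i^{u_i}$, with $\mathbf u$ chosen to minimize the energy. For example, alpha-expansion has $x^0=x$ and $x^1=\alpha$.

As in [1], all policies are assumed to have the *state preservation property*: $x\in\{x^0,x^1\}$ for every $x\in\mathcal L$. In particular, every label occurs as an updated label. The set of *active* labels is

$$\mathcal A=\{x\in\mathcal L\mid x^0\ne x^1\}.$$

## IV. SUBMODULARITY IN THE ISOTROPIC GRADIENT MODEL

A 3-clique $(i,j,k)$ consists of a centre $i$, a horizontal neighbour $j$ and a vertical neighbour $k$. The nodes $j$ and $k$ form its *diagonal* pair. Under a move, its potential becomes

$$T'_{x_i,x_j,x_k}(u_i,u_j,u_k)=T\big(x_i^{u_i},x_j^{u_j},x_k^{u_k}\big).$$

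We treat one clique first, and then the full energy.

### A. Submodularity on a Single 3-Clique

**Theorem 1.** *Let $d$ satisfy (3) and let the update policy have the state preservation property. The following are equivalent.*

*(i) $T'_{x_i,x_j,x_k}$ is submodular for all labels $x_i,x_j,x_k$.*

*(ii) Every restriction of $T'_{x_i,x_j,x_k}$ to the diagonal pair $u_j,u_k$ is submodular, for all labels $x_i,x_j,x_k$.*

*(iii) For all $x,y,z\in\mathcal L$,*

$$\big(d(x,y^1)-d(x,y^0)\big)\big(d(x,z^1)-d(x,z^0)\big)\ge0. \tag{4}$$

*Proof:* Let

$$\Delta_y(x,t)=T(x,y^1,t)-T(x,y^0,t)$$

be the cost of switching a neighbour with current label $y$. As $T$ is symmetric in its last two arguments, only the restrictions to $(u_j,u_k)$ and to $(u_j,u_i)$ need be considered. For these, (1) reads respectively

$$\Delta_y(x,z^0)\ge\Delta_y(x,z^1), \tag{5}$$

$$\Delta_y(z^0,t)\ge\Delta_y(z^1,t). \tag{6}$$

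Here $y$ and $z$ are the current labels of the two free nodes. The fixed node has updated label $x$ or $t$, which is arbitrary by state preservation. So (ii) says that (5) always holds, and (i) says that (5) and (6) always hold.

If $y^0=y^1$ or $z^0=z^1$, then (4), (5) and (6) are equalities. Otherwise, write

$$\Delta_y(x,t)=\frac{d(x,y^1)^2-d(x,y^0)^2}{T(x,y^1,t)+T(x,y^0,t)}. \tag{7}$$

The numerator does not involve $t$ and has the sign of the first factor in (4). The denominator is positive, since $x$ cannot equal both $y^0$ and $y^1$, and it increases strictly with $d(x,t)$. Hence $\Delta_y(x,z^0)-\Delta_y(x,z^1)$ has the sign of the product in (4). This proves (ii) $\Leftrightarrow$ (iii).

The second factor in (4) is positive at $x=z^0$ and negative at $x=z^1$. Under (iii), formula (7) therefore gives

$$\Delta_y(z^0,t)\ \ge\ 0\ \ge\ \Delta_y(z^1,t).$$

Thus (iii) implies (6) as well as (5), and so (i) $\Leftrightarrow$ (ii). ∎

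### B. Submodularity of the Energy Function

The proof of the main theorem is complete, and the rest of this section recovers its consequences. Take a rectangular lattice with $n$ nodes and at least two rows and two columns, and let $\mathcal C^3$ be the set of all its 3-cliques. With arbitrary real unary terms $\phi_i$, the energy of a move from $\mathbf x\in\mathcal L^n$ is

$$E'_{\mathbf x}(\mathbf u)=\sum_{(i,j,k)\in\mathcal C^3}T'_{x_i,x_j,x_k}(u_i,u_j,u_k)+\sum_i\phi_i(x_i^{u_i}).$$

**Proposition 1.** *Under the assumptions of Theorem 1, $E'_{\mathbf x}$ is submodular for all $\mathbf x\in\mathcal L^n$ if and only if (4) holds for all $x\in\mathcal L$ and $y,z\in\mathcal A$.*

*Proof:* Since (4) is trivial for inactive $y$ or $z$, the stated condition is (iii). If it holds, then $E'_{\mathbf x}$ is a sum of submodular functions by Theorem 1.

For the converse we follow [1]. Let $j,k$ be opposite corners of a lattice cell. Exactly two cliques contain both, and their centres are the other two corners. Give these centres the same label and the same binary value. The restriction of $E'_{\mathbf x}$ to $u_j,u_k$ is then twice an arbitrary diagonal restriction of $T'$, plus terms in at most one variable, which cancel in (1). Hence (ii) holds, and with it (iii). ∎

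*1) Ordered Labels:* Let $\mathcal L=\{0,1,\dots,M-1\}$ and $d(x,y)=|x-y|$. For an active label $y$, put $m_y=(y^0+y^1)/2$, so that $0<m_y<M-1$.

**Definition 1.** *A policy is* mirrored *if $y^1-y^0$ has the same sign for all $y\in\mathcal A$, and there is $\mu\in\mathcal L$ with $m_y\in\{\mu,\mu+\frac12,\mu+1\}$ for all $y\in\mathcal A$.*

**Proposition 2.** *For ordered labels and a state-preserving policy, $E'_{\mathbf x}$ is submodular for all $\mathbf x$ if and only if the policy is mirrored.*

*Proof:* Both conditions hold if $\mathcal A$ is empty, so assume it is not. The numerator in (7) equals $2(y^1-y^0)(m_y-x)$. The condition of Proposition 1 therefore becomes

$$(y^1-y^0)(z^1-z^0)(m_y-x)(m_z-x)\ge0\qquad(x\in\mathcal L,\ y,z\in\mathcal A).$$

At $x=0$ this says that all the differences $y^1-y^0$ have one sign. Given that, it says that no integer lies strictly between two midpoints. Equivalently, all midpoints lie in one interval $[\mu,\mu+1]$ with $\mu\in\mathcal L$; one may take $\mu=\lfloor\min_{y\in\mathcal A}m_y\rfloor$. As midpoints are multiples of $\frac12$, this is Definition 1. ∎

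*2) Unordered Labels:* Now let $d(x,y)=1$ whenever $x\ne y$.

**Proposition 3.** *For unordered labels and a state-preserving policy, $E'_{\mathbf x}$ is submodular for all $\mathbf x$ if and only if $y^0\ne z^1$ for all $y,z\in\mathcal A$.*

*Proof:* For active $y$, the factor $d(x,y^1)-d(x,y^0)$ is $1$ at $x=y^0$, is $-1$ at $x=y^1$, and is $0$ elsewhere. For active $y,z$, the product in (4) is thus negative exactly when $x=y^0=z^1$ or $x=z^0=y^1$. Proposition 1 gives the claim. ∎

## V. CONCLUSION

For state-preserving policies and any distance satisfying (3), the main theorem of [1] follows from the single fraction (7):

- Its denominator grows with the distance from the centre to the other neighbour. This makes diagonal submodularity equivalent to the sign condition (4).
- Under that condition, its numerator is nonnegative at the first candidate of an active centre and nonpositive at the second. This gives submodularity for the horizontal and vertical pairs.

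The argument uses neither the symmetry of $d$ nor the triangle inequality. The criteria for ordered and unordered labels follow by reading off the sign of the same numerator.

## REFERENCES

[1] B. Nasihatkon and R. Hartley, "Move-based algorithms for the optimization of an isotropic gradient MRF model," in *Proc. Int. Conf. Digital Image Computing: Techniques and Applications (DICTA)*, 2012.

[2] Y. Boykov, O. Veksler, and R. Zabih, "Fast approximate energy minimization via graph cuts," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 23, no. 11, pp. 1222–1239, 2001.

[3] V. Kolmogorov and R. Zabih, "What energy functions can be minimized via graph cuts?" *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 26, no. 2, pp. 147–159, 2004.

[4] P. Kohli, M. P. Kumar, and P. H. S. Torr, "P³ & beyond: Solving energies with higher order cliques," in *Proc. IEEE Conf. Computer Vision and Pattern Recognition*, 2007.

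[5] S. Jegelka and J. Bilmes, "Graph cuts with interacting edge costs: Examples, approximations, and algorithms," arXiv:1402.0240, 2014.
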